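\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Dpot}{\Delta_{\rm pot}}
\newcommand{\Dosc}{\Delta_{\rm osc}}
\newcommand{\hZ}{\widehat Z}

\title{Birth--Death Particle Samplers with the Pure Differential Privacy of Their Mean-Field Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birth--death flows satisfy pure differential privacy (DP) without convexity or mixing. These guarantees concern the mean-field evolution, whereas an algorithm has finitely many particles. We close this gap for all Feynman--Kac flows, in which transport alternates with a prescribed reaction. First, we show that the usual particle approximation can lose privacy completely: one lineage can reveal which of two arbitrarily close flows was simulated. We then construct a polynomial-time particle sampler whose pure-DP parameter is within a factor $1+\eta$, plus an inverse polynomial, of the mean-field bound. Its privacy requires no convergence assumption and does not grow with the number of particles. It is accurate under the same coverage condition as nonprivate sequential Monte Carlo. This extends private selection from private candidates to any number of rounds of population-based selection, with asymptotically the same privacy constant. Finally, if only the sup-norm sensitivity of the cumulative potentials is known, we show that the optimal loss in pure DP for $n$ stages and $T$ evaluations is a factor $\Theta(1+n/\log T)$.
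\end{abstract}

\section{Introduction}
The exponential mechanism \citep{MT} releases a sample from a Gibbs law $\propto e^{-V}$ whose potential depends on confidential data. One way to approach this law is the spherical Hellinger--Kantorovich (SHK) gradient flow, or birth--death Langevin dynamics \citep{LLN}, which combines transport with a reaction term. \citet{MM} proved that the time-$t$ marginal of this flow is purely differentially private, with parameter $\osc(V-V')$ plus a term of order $e^{-t}$. They need neither convexity nor a spectral gap.

Their result concerns a partial differential equation. An implementation replaces the reaction by killing and cloning among $N$ particles. Every particle sees the data, and every particle influences the one that is released. Composition therefore multiplies the privacy cost by $N$. One can instead appeal to convergence to the mean-field limit, but that convergence must then hold for every possible dataset, and it can require exponentially many particles. We ask whether a polynomial-time particle algorithm can inherit the privacy of its flow with no such assumption.

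We answer this for flows whose reaction weights are prescribed functions of the state. They include the tempered flows used to discretize the Fisher--Rao part of the SHK dynamics, posterior flows of hidden Markov models, and reward-guided generation. Two such flows have log-likelihood ratio at most $\Delta$, the total oscillation of the perturbation. For a budget parameter $R$, our sampler runs in time polynomial in $R$ and its output laws satisfy
\[
\Big\|\log\frac{d\mu}{d\mu'}\Big\|_\infty\le(1+\eta)\Delta+\frac1R,
\qquad
\TV(\mu,\pi)\le2\beta_R+\frac CR
\]
(Theorems \ref{thm:main} and \ref{thm:util}). Here $\pi$ is the mean-field path law, and $\beta_R$ is the coverage error that also governs nonprivate sequential Monte Carlo (SMC). The first inequality holds even when the particles fail entirely to track the flow.

Two lower bounds complement this result. The unmodified particle system has no comparable guarantee (Theorem \ref{thm:leak}). Also, a guarantee in terms of the final potential alone, like that of the SHK equation, requires exponentially many evaluations (Theorem \ref{thm:guide}).

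\paragraph{Related works}
Particle approximations of Feynman--Kac flows are treated by \citet{DM}, their perturbation theory by \citet{DG}, and their relation to SHK flows by \citet{CP}. \citet{Gol} bound the sampling error of SMC by coverage, and they improve its accuracy by a rejection step based on the estimated normalizing constant. We use a rejection step of that form, together with the conditional particle system of \citet{ADH}.

Privacy guarantees for approximate samplers commonly rest on convergence that is uniform over datasets \citep{WFS,Lin,Ber}, or on composition over all accesses to the data, as in the private evolution strategy of \citet{DPES}. Perfect sampling gives pure DP, but its running time depends on a minorization constant \citep{SRS}.

The closest result is private selection from private candidates \citep{LT}, refined by \citet{PS}. It selects among many independent runs of an $\varepsilon$-DP mechanism at cost $2\varepsilon$. Applied to whole trajectories it is rejection sampling, whose cost is generally exponential in the number of stages. Applied stage by stage it keeps one survivor at a time and samples the wrong law. To our knowledge, no earlier method keeps an interacting population through many rounds of selection at a privacy cost independent of its size. We borrow random stopping from \citet{LT}, and the idea of testing stability before release from \citet{DL}. The main new ingredient is a pair of backward recursions anchored on the candidate trajectory.

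\section{Notation}
All spaces are standard Borel. We write $\osc f=\sup f-\inf f$, $\TV$ for total variation distance, $\nu(f)=\int f\,d\nu$ and $|\nu|=\nu(1)$. A kernel $Q$ acts on functions by $Qf(x)=\int Q(x,dy)f(y)$. Inequalities between kernels hold for every starting point. A sampler may return the failure symbol $\perp$, which counts as an output for privacy and as an error for accuracy. The constants $c$, $C$, $R_0$ and those in $O(\cdot)$ are absolute.

\section{Transport--reaction flows and their particle approximations}\label{sec:flows}
A \emph{model} consists of a fixed initial point $x_0$, Markov kernels $M_1,\dots,M_n$ (transport), and weights $G_k(x,y)\in(0,1]$ (reaction). Put
\[
Q_k(x,dy)=M_k(x,dy)G_k(x,y),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad Z_t=Q_{0,t}1(x_0).
\]
The flow and its path law are
\[
\rho_t=\frac{Q_{0,t}(x_0,\cdot)}{Z_t},\qquad \pi=\frac{\gamma}{Z_n},\qquad\text{where }\gamma(dx)=\prod_{k=1}^nQ_k(x_{k-1},dx_k).
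\]
The last coordinate of $\pi$ has law $\rho_n$. A \emph{call} to the model draws $y\sim M_k(x,\cdot)$ from an already generated state $x$ and returns $y$ and $G_k(x,y)$. No transition densities are available.

For example, the reaction part of the SHK equation, started from the uniform law, has solution $\propto\exp(-(1-e^{-t})V)$. Let $V\ge0$ and $0=\lambda_0<\dots<\lambda_n=1$, and take $G_k(x,y)=e^{-(\lambda_k-\lambda_{k-1})V(y)}$. Let $M_1$ be uniform, and for $k\ge2$ let $M_k$ be any transport that preserves the law $\propto e^{-\lambda_{k-1}V}$. Then $\rho_k\propto e^{-\lambda_kV}$ follows the same curve, and $\rho_n$ is the exponential mechanism.

For two models, let $\Delta_k$ be the least number such that, for some real $l_k$,
\begin{equation}\label{eq:close}
e^{l_k}Q_k\le Q_k'\le e^{l_k+\Delta_k}Q_k,
\end{equation}
and set $\Delta(Q,Q')=\sum_k\Delta_k$. Multiplying these inequalities and normalizing gives the mean-field bound
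\begin{equation}\label{eq:mf}
\|\log(d\pi/d\pi')\|_\infty\le\Delta(Q,Q').
\end{equation}

The \emph{standard particle system} on $[s,t]$, started at $x_s$, is a sequence of random measures $\Gamma_k$ with total masses $\hZ_k$, beginning with $\Gamma_s=\delta_{x_s}$. At stage $k$, each of $N$ new particles independently selects a parent $x$ with probability proportional to its mass in $\Gamma_{k-1}$. It moves to $y\sim M_k(x,\cdot)$ and receives mass $\hZ_{k-1}G_k(x,y)/N$. At time $t$, one particle is selected proportionally to its mass, and its ancestral path is the output.

\section{Main perturbation results}\label{sec:main}
We first show that \eqref{eq:mf} does not pass to the standard particle system.

\begin{theorem}\label{thm:leak}
Fix $\varepsilon,\alpha>0$. There is an $n$ such that, for every sufficiently large $N$, there are two $n$-stage models on finite spaces with the following properties. Their weights lie in $[N^{-\alpha},1]$, they differ only in $G_1$, and $\Delta(Q,Q')=\varepsilon$. Yet the outputs of their standard $N$-particle systems are at total variation distance at least $0.99$.
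\end{theorem}

The proof is in Section \ref{pf:leak}. The leak comes from competition: one family can drive a second to extinction and thereby help a third. This lets the population measure its own composition repeatedly and record the results in the surviving lineage.

Our sampler runs the same particle system, with occasional restarts from a single particle, and then audits the proposed path before releasing it. It is specified in Section \ref{sec:alg}.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1]$ and let $R\ge\max(R_0,n,1/\eta)$ be an integer. On every model with weights in $[1/R,1]$, the audited sampler makes at most $R^{C/\eta^4}$ calls and arithmetic operations. For any two such models, its output laws satisfy
\[
\Big\|\log\frac{d\mu_Q}{d\mu_{Q'}}\Big\|_\infty\le(1+\eta)\,\Delta(Q,Q')+\frac1R .
\]
\end{theorem}

The proof is in Section \ref{pf:main}. Theorem \ref{thm:util} bounds the error of the same sampler.

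\begin{remark}
The leading constant $1$ is optimal among samplers that converge to $\pi$. Take $n=1$ and multiply the weight of one rare state by $e^{-\Delta}$. Then \eqref{eq:mf} approaches equality as that state becomes rarer.
\end{remark}

We now describe the audit. The exact density $d\pi/d\gamma=1/Z_n$ is stable, because $Z_n$ is monotone and homogeneous in each $Q_k$. But $Z_n$ may be dominated by paths that no efficient algorithm will see. We replace it by two computable quantities with the same monotonicity and homogeneity.

Fix large numbers $A\ll\Lambda$ and put
\[
\Psi^\pm(f,\zeta)=\zeta\,\frac{f+a\zeta}{\zeta+bf},\qquad
(a,b)=\begin{cases}(1/A,\,1/\Lambda)&\text{for the sign }+,\\ (1/\Lambda,\,1/A)&\text{for the sign }-.\end{cases}
\]
This softly clips $f$ to the interval $[a\zeta,\zeta/b]$. Given a path $x$, set $h^\pm_{t,t}=\zeta^\pm_{t,t}=1$ and, for $s<t$,
\begin{equation}\label{eq:rec}
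\zeta^\pm_{s,t}=Q_{s+1}h^\pm_{s+1,t}(x_s),\qquad
h^\pm_{s,t}=\Psi^\pm\big(Q_{s+1}h^\pm_{s+1,t},\,\zeta^\pm_{s,t}\big).
\end{equation}
Thus the value of each state is clipped relative to the value of the state on $x$. The numbers $\zeta^+_{s,t}$ and $\zeta^-_{s,t}$ are an optimistic and a pessimistic surrogate for $Q_{s,t}1(x_s)$. Their \emph{gap} is $J_{s,t}=\zeta^+_{s,t}/\zeta^-_{s,t}$. We omit the indices when $(s,t)=(0,n)$, and define
\begin{equation}\label{eq:q}
q(dx)=\frac{J(x)^{-\eta}}{\zeta^+(x)}\,\gamma(dx).
\end{equation}

\begin{remark}
The measure $q$ changes by at most a factor $e^{(1+\eta)\Delta}$ under perturbation. The main task is to sample it for every model. A small gap on a block of stages certifies that the particle system finds that part of $x$ with nearly the right probability. If $x$ must be cut into $m$ such blocks, then its total gap is exponential in $m$, and the factor $J^{-\eta}$ pays for guessing the cuts.
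\end{remark}

\section{Application to differential privacy}
\begin{definition}[\citealp{DR}]
A mechanism $\mathcal M$ is $\varepsilon$-pure DP if $\PP(\mathcal M(D)\in E)\le e^\varepsilon\,\PP(\mathcal M(D')\in E)$ for all measurable $E$ and all neighboring datasets $D,D'$.
\end{definition}

\begin{theorem}[Pure DP independent of the population size]\label{thm:dp}
Take $\eta$ and $R$ as in Theorem \ref{thm:main}, and let each dataset $D$ determine a model with weights in $[1/R,1]$. Suppose that $D\mapsto M^D_k(x,\cdot)$ is $\varepsilon_k$-pure DP for each $x$. Suppose also that $\sum_k\osc\log(G_k^D/G_k^{D'})\le\Dosc$ for all neighbors $D,D'$. Then releasing the entire path produced by the audited sampler is $\varepsilon$-pure DP with
\[
\varepsilon=(1+\eta)\Big(\Dosc+2\sum_{k=1}^n\varepsilon_k\Big)+\frac1R .
\]
\end{theorem}

The proof is in Section \ref{pf:dp}.

\begin{remark}
Three cases illustrate the theorem.
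\begin{itemize}
\item In the tempered flow of Section \ref{sec:flows}, all reaction steps together contribute $\osc(V_D-V_{D'})$. Transport is charged along one lineage only.
\item In a hidden Markov model with public dynamics, suppose each person contributes one observation. The cost of releasing a posterior trajectory then depends on neither the length of the series nor the number of particles.
\item Let $M_k^D$ be a round of private training or generation, and let $G_k$ be a public function of its privatized output. The cost is $2(1+\eta)\sum_k\varepsilon_k+1/R$. The factor $2$ is already necessary for one round of selection \citep{LT}.
\end{itemize}
\end{remark}

Theorem \ref{thm:dp} adds the sensitivities of the stages. The guarantee of \citet{MM} involves only the final potential. We now determine the price of such a guarantee for an algorithm.

Let $M_k$ append a fair bit to a string. A \emph{guide} is a sequence of functions $V_k:\{0,1\}^k\to\mathbb R$ with $V_0=0$ whose increments $V_k(x_{1:k})-V_{k-1}(x_{1:k-1})$ lie in $[0,\log4]$. Take $G_k$ to be the exponential of minus the increment, so that $\rho_n\propto e^{-V_n}$. Call two guides neighbors if $\max_k\|V_k-V_k'\|_\infty\le\Dpot$. An exact sample is then $2\Dpot$-pure DP. For $\xi\in\{0,1\}^n$ define
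\[
V^\xi_k(x_{1:k})=(\log4)\,\#\{j\le k:\ x_{1:j}\ne\xi_{1:j}\}.
\]
These targets put mass at least $2/3$ on $\xi$. They are easy without privacy, since $n$ evaluations determine $\xi$.

\begin{theorem}[The price of sup-norm sensitivity]\label{thm:guide}
Let $n\ge2$ and $0<\Dpot\le1$.
\begin{itemize}
\item[(a)] For every integer $R\ge\max(R_0,n,1/\Dpot)$, there is a sampler that makes at most $R^{C}$ evaluations of the guide, has the accuracy stated in Theorem \ref{thm:util}, and is $C\Dpot(1+n/\log R)$-pure DP on all guides.
\item[(b)] Suppose an algorithm is $\varepsilon$-pure DP on all guides. Suppose that, on each $V^\xi$, it makes at most $T\ge2$ evaluations in expectation and outputs $\xi$ with probability at least $1/2$. Then $\varepsilon\ge c\Dpot(1+n/\log T)$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf:dp}.

\begin{remark}
Part (b) covers algorithms that evaluate only $V_n$, and it transfers to smooth potentials on the circle. Assign an arc to each string and interpolate $V_n$ by a smooth partition of unity with short overlaps. Values and derivatives at a point then require two evaluations of $V_n$, and sup-norm distances do not increase. For these potentials the SHK equation is accurate and $O(\Dpot)$-pure DP at time $O(\log(n/\Dpot))$. Any discretization that retains this privacy guarantee needs $e^{\Omega(n)}$ evaluations, even if it only has to be accurate on the targets $V^\xi$.
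\end{remark}

\subsection{Utility analysis}
Let $\pi_k$ be the time-$k$ marginal of $\pi$. Its density with respect to $\rho_k$ is $r_k=Z_kQ_{k,n}1/Z_n$. Define
\[
\beta_R=\pi\big(\max_kr_k(x_k)>R\big).
\]
This is the probability that the target path visits a state that the flow underrepresents by more than a factor $R$.

\begin{theorem}[Utility of the audited sampler]\label{thm:util}
For every model as in Theorem \ref{thm:main},
\[
\TV(\mu_Q,\pi)\le2\beta_R+\frac CR
\le\frac1R\Big(C+2\sum_{k=1}^{n-1}\big(1+\chi^2(\pi_k\|\rho_k)\big)\Big).
\]
\end{theorem}

The proof is in Section \ref{pf:util}.

\begin{remark}
The nonprivate SMC bound of \citet{Gol} contains $\sum_k\pi_k(r_k\ge R)$, which is at least $\beta_R$. So, for weights bounded below by an inverse polynomial, whenever that bound gives an accurate polynomial-time sampler, ours gives an accurate and private one. Only the actual dataset needs to have good coverage.
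\end{remark}

\section{Conclusion}
Standard resampling does not preserve the pure DP of a Feynman--Kac flow. An audited particle system preserves it up to a factor $1+\eta$, in polynomial time and with no assumption that the particles converge. The exponent of our polynomial is very large, so the construction establishes feasibility and is not yet practical. The positive result concerns prescribed reaction weights. For the density-dependent reaction of the SHK equation, Theorem \ref{thm:guide} shows that its guarantee in terms of the final potential has no efficient counterpart. A natural next question is how small the overhead of the audit can be made.

\appendix
\section{Technical appendices}

\subsection{Standing assumptions and the audited sampler}\label{sec:alg}
The weights lie in $[1/R,1]$, and $R\ge\max(n,R_0)$ with $R_0$ a large absolute constant. We take $1/\eta$ to be an integer and prove the stability bound
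\begin{equation}\label{eq:goal}
(1+4\eta)\Delta+O(R^{-3})(1+\Delta).
\end{equation}
Running the sampler with $1/\lceil5/\eta\rceil$ in place of $\eta$ then gives Theorem \ref{thm:main}. Set
\[
A=R^{10},\quad B=R^{400/\eta^4},\quad N=B^{32},\quad\Lambda=N^3,
\]
\[
\theta=R^{-3},\quad\Omega_0=R^{16/\eta^2},\quad z_1=R^{-20/\eta^3}.
\]
For numbers or measures, $f\approx g$ means that their ratio is $1+O(R^{-3})$ everywhere.

\paragraph{The ideal output.}
Dividing $q$ by its mass could double its sensitivity. We therefore renormalize it only within a slowly varying range. Put
\[
z=|q|,\qquad Y(t)=\int_{\{J\le t\}}J^{-\eta}\,d\gamma=\int_{\{J\le t\}}\zeta^+\,dq,\qquad Y=Y(B),
\]
\begin{equation}\label{eq:w}
S=\frac{Rz^\eta}{1+Rz^\eta},\qquad\Omega=\max(\theta,\Omega_0z^\eta),\qquad
w(x)=\operatorname{median}\Big(\theta,\ \frac{S\zeta^+(x)}Y,\ \Omega\Big),
\end{equation}
where division by zero gives $+\infty$. Let $p=wq$. The ideal output is $p+(1-S)\delta_\perp$. Note that
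\begin{equation}\label{eq:small}
z\le Rz_1\quad\Longrightarrow\quad w\equiv\theta\ \text{ and }\ S\le R^{-3}.
\end{equation}

\paragraph{The audit.}
An audit of $x$ computes estimates $\tilde\zeta^\pm_{s,t}$ of all the $\zeta^\pm_{s,t}(x)$, using fresh randomness and the procedure of Lemma \ref{lem:audit}. It is \emph{accurate} if all estimates are within a factor $e^{\pm1/A}$. Put $\tilde J=\tilde\zeta^+/\tilde\zeta^-$. The \emph{greedy partition} of $[0,n]$ has $t_0=0$, and $t_j$ is the largest $t>t_{j-1}$ with $\tilde J_{t_{j-1},t}\le B$. One-step gaps equal $1$, so this partition exists when the audit is accurate.

\paragraph{A trial.}
\begin{enumerate}
\item Cut $[0,n]$ at each interior integer independently with probability $1/(n+1)$. A partition $\mathcal P$ with $m$ blocks has probability $\omega(\mathcal P)\ge n^{1-m}/e$.
\item Run the standard $N$-particle system on each block in turn, starting from the endpoint of the preceding output. This gives a path $x$ and a final mass $\hZ_I$ for each block $I$.
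\item Audit $x$. Reject unless the greedy partition is $\mathcal P$ and $\hZ_I\le A\tilde\zeta^+_I$ for all $I\in\mathcal P$.
\item Accept $x$ with probability
\[
\min\Big\{1,\ \frac{\tilde J^{-\eta}\prod_I\hZ_I}{3A\,\omega(\mathcal P)\,\tilde\zeta^+}\Big\}.
\]
\end{enumerate}

\paragraph{The sampler.}
\emph{Calibration.} Run $B^4$ trials. Let $\tilde z$ be the average of $3A\,1_{\rm accept}$, truncated at $2$. Let $\tilde Y$ be the average of $3A\,1_{\rm accept}1_{\{\tilde J\le B\}}\tilde\zeta^+$. Define $\tilde S$ and $\tilde w$ by substituting the estimates in \eqref{eq:w}, and put $\kappa=(1-\tilde S)/(6A\Omega_0)$.

\emph{Release.} Repeat the following for at most $B$ rounds. With probability $\kappa/(1+\kappa)$, return $\perp$. Otherwise run a trial, and if it accepts $x$, return $x$ with probability $\tilde w(x)/(2\Omega_0)$. If no round returns, return $\perp$.

\subsection{Proof of theorems}
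\subsubsection{Proof of Theorem \ref{thm:leak}}\label{pf:leak}
\begin{proof}
The first stage gives each particle a uniform type $\tau\in\{0,1\}$, which is inherited forever. Take $G_1=1$ and $G_1'=e^{-\varepsilon\tau}$. As $N\to\infty$, the mass fraction of type $1$ converges in probability to $f=1/2$ in one model and to $f=1/(1+e^\varepsilon)$ in the other.

Fix an integer $j\ge4/\alpha$ and append $\ell$ cycles of $2j$ stages each. At the first stage of a cycle, a particle of type $\tau$ receives a label that is inherited during that cycle. It becomes a \emph{probe} with probability $\tau/N$, \emph{marked} with probability $N^{-3/4}$, and \emph{plain} otherwise. During the first $j$ stages, probes have weight $1$ and the others have weight $N^{-3/(2j)}$. During the last $j$ stages, marked particles, plain particles and probes have weights $1$, $N^{-2/j}$ and $N^{-4/j}$, respectively.

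Suppose a cycle starts with type-$1$ fraction $f+o_P(1)$. The number of probes is asymptotically Poisson with mean $f$, and about $N^{1/4}$ particles are marked. At each later stage, the number of particles with a given type and label is conditionally binomial. It is $O_P(1)$ times its conditional mean, and $1+o_P(1)$ times that mean if the mean diverges. We apply this over the fixed number of stages.

If there is no probe, the marked population stays of order at least $N^{1/4}$. At the end of the cycle it carries all but a fraction $O_P(N^{-5/4})$ of the mass.

If there is a probe, the probe population diverges from the next stage on. After $j$ stages, plain particles have a mass fraction of order $N^{-1/2}$ and marked particles a fraction $O_P(N^{-5/4})$. The marked particles therefore die at the next resampling, with probability tending to one. The plain population stays of order at least $N^{1/2}$, and at the end it carries all but a fraction $O_P(N^{-3/2})$ of the mass.

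In both cases the winning label has type-$1$ fraction $f+o_P(1)$. With probability tending to one, it supplies all parents of the next generation. So the labels along the output path converge in law to $\ell$ independent variables, each marked with probability $e^{-f}$. For large fixed $\ell$, the two limiting laws are at distance greater than $0.99$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
There are at most $B^4+B$ trials. By Lemma \ref{lem:audit}, each has cost polynomial in $\Lambda$. This proves the running time. By Proposition \ref{prop:law}, $\mu_Q\approx p+(1-S)\delta_\perp$, so it suffices to compare the ideal outputs.

Suppose first that $\Delta\le1/2$, and let $l=\sum_kl_k$. By \eqref{eq:close} and Lemma \ref{lem:rec}(a), the ratios $d\gamma'/d\gamma$ and $\zeta'^\pm/\zeta^\pm$ lie in $[e^l,e^{l+\Delta}]$. Hence $\log J$ changes by at most $\Delta$, and the logarithms of $q$ and $z$ change by at most $(1+\eta)\Delta$. The logarithms of $S$, $1-S$ and $\Omega$ are $\eta$-Lipschitz in $\log z$, so they change by at most $2\eta\Delta$. This handles the output $\perp$.

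If $\min(z,z')<z_1$, then \eqref{eq:small} applies to both models. So $p=\theta q$ and $p'=\theta q'$, and we are done. Otherwise, use the inclusions $\{J\le B/2\}\subseteq\{J'\le B\}\subseteq\{J\le2B\}$ to obtain
\[
e^{l-\eta\Delta}\,Y(B/2)\le Y'\le e^{l+\Delta+\eta\Delta}\,Y(2B).
\]
By Lemma \ref{lem:mass}(c), $Y(B/2)\approx Y\approx Y(2B)$. Now $p$ is the pointwise median of the three measures
\[
\theta q,\qquad SJ^{-\eta}\gamma/Y,\qquad\Omega q.
\]
The logarithm of each changes by at most $(1+4\eta)\Delta+O(R^{-3})$. The same therefore holds for their median.

For general $\Delta$, interpolate by $Q_k^{(t)}=(1-t)Q_k+tQ'_k$. Relative to the kernels $(1-t)M_k+tM'_k$, these models have weights in $[1/R,1]$. For $s<t$, the ratio $(1-t+tr)/(1-s+sr)$ is increasing in $r$. Hence
\[
\Delta(Q^{(s)},Q^{(t)})\le\phi(t)-\phi(s),\qquad
\phi(t)=\sum_k\log\frac{1-t+te^{l_k+\Delta_k}}{1-t+te^{l_k}}.
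\]
The function $\phi$ increases continuously from $0$ to $\Delta$. Summing over $\lceil2\Delta\rceil$ pieces gives \eqref{eq:goal}.
\end{proof}

\subsubsection{Proofs of the differential privacy results}\label{pf:dp}
\begin{proof}[Proof of Theorem \ref{thm:dp}]
For neighboring datasets, $\Delta_k\le2\varepsilon_k+\osc\log(G_k^D/G_k^{D'})$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guide}]
(a) Merge consecutive stages into groups of at most $m=\lfloor\log_4R\rfloor$. The merged weights lie in $[1/R,1]$, and each of the $\lceil n/m\rceil$ groups contributes at most $4\Dpot$ to $\Delta$. Merging does not increase $\beta_R$. Apply Theorems \ref{thm:main} and \ref{thm:util} with $\eta=1$.

This sampler meets the accuracy requirement of (b). Indeed, for $V^\xi$, summing over the first mismatch gives $2^{-k}\le Z_k\le\frac32\,2^{-k}$ and $Q_{k,n}1\le\frac32\,2^{k-n}$. Thus $\rho_n(\xi)\ge2/3$ and $r_k<3$.

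(b) We use a packing argument \citep{HT} with a hidden random code. Guides form a convex set. So the output probabilities on two guides at distance $d$ differ by at most a factor $\exp(\varepsilon\lceil d/\Dpot\rceil)$. Put $m=2\lceil\log_2(8T)\rceil$.

If $m>n$, compare every $V^\xi$ with the zero guide. This gives $1\ge2^{n-1}e^{-2n\varepsilon/\Dpot}$, and so $\varepsilon\ge c\Dpot$, which suffices in this case.

Otherwise, split the first $\ell m$ bits into $\ell=\lfloor n/m\rfloor$ blocks. To every string of length $0,m,\dots,(\ell-1)m$, attach an independent uniform set of $2^{m/2}$ allowed next blocks. A prefix is \emph{valid} if all its complete blocks are allowed. The \emph{codewords} are the $2^{\ell m/2}$ valid strings of length $\ell m$, padded with zeros. Let $U$ be the guide with increment $0$ at valid prefixes and $\log4$ at all others.

Fix a codeword $\xi$. A prefix is a \emph{rival} if the first block in which it differs from $\xi$ is complete and allowed. Let $U^\xi$ have the increments of $U$ at rivals, and those of $V^\xi$ elsewhere. Then $U^\xi=V^\xi$ at every prefix that is not a rival. Along any string, the increments of $U^\xi$ and $U$ differ only inside the first mismatched block, or inside the padding. So these two guides are at distance at most $m\log4$.

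Choose $\xi$ uniformly among the codewords. Given $\xi$, any fixed prefix is a rival with probability at most $2^{-m/2}$, and the run of the algorithm on $V^\xi$ is independent of the code. That run therefore queries a rival with probability at most $T2^{-m/2}\le1/8$. Consequently the algorithm outputs $\xi$ on $U^\xi$ with average probability at least $3/8$. Summing the output probabilities on $U$ over the codewords gives
\[
1\ge\tfrac38\,2^{\ell m/2}e^{-2m\varepsilon/\Dpot}.
\]
Since $m\ge8$, this yields $\varepsilon\ge(\log2)\,\ell\Dpot/8$.
\end{proof}

\subsubsection{Auxiliary results}
The first lemma uses the classical fact that monotone homogeneous maps do not expand multiplicative errors \citep{CT}.

\begin{lemma}\label{lem:rec}
For every path and all $s\le u\le t$:
\begin{itemize}
\item[(a)] Under \eqref{eq:close}, $0\le\log(\zeta'^\pm_{s,t}/\zeta^\pm_{s,t})-\sum_{s<k\le t}l_k\le\sum_{s<k\le t}\Delta_k$.
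\item[(b)] $(R\Lambda)^{-n}\le\zeta^-_{s,t}\le\zeta^+_{s,t}\le\Lambda^n$.
\item[(c)] $\zeta^+_{s,u}\zeta^+_{u,t}\le A\zeta^+_{s,t}$ and $\zeta^-_{s,t}\le A\zeta^-_{s,u}\zeta^-_{u,t}$. Hence $J_{s,u}J_{u,t}\le A^2J_{s,t}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\Psi(f,\zeta)=\zeta\psi(f/\zeta)$ with $\psi(r)=(r+a)/(1+br)$. Since $ab<1$,
\[
\frac{r\psi'(r)}{\psi(r)}=\frac r{r+a}-\frac{br}{1+br}\in[0,1].
\]
So $\Psi$ is nondecreasing in both arguments, and it is homogeneous of degree one. Backward induction gives (a). It also gives $\zeta^-\le\zeta^+$, because $\Psi^-\le\Psi^+$. We record the elementary bounds
\begin{equation}\label{eq:psi}
a\zeta\le\Psi(f,\zeta)\le\zeta/b,\qquad(1/f+b/\zeta)^{-1}\le\Psi(f,\zeta)\le f+a\zeta.
\end{equation}
For $s<u<t$, the recursion makes $\zeta_{s,t}$ a monotone homogeneous functional of $h_{u,t}$. This functional sends the constant $1$ to $\zeta_{s,u}$. By \eqref{eq:psi},
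\[
a\,\zeta_{s,u}\zeta_{u,t}\le\zeta_{s,t}\le b^{-1}\zeta_{s,u}\zeta_{u,t}.
\]
This proves (c). It also proves the rest of (b), because $\zeta_{u,u+1}\in[1/R,1]$.
\end{proof}

The recursion \eqref{eq:rec} contains $n$ nested nonlinear expectations. It can nevertheless be evaluated by a branching process with geometric offspring. Each step is the logistic Bernoulli factory of \citet{Hub}.

\begin{lemma}\label{lem:audit}
There is an audit, of worst-case cost polynomial in $\Lambda$, that for every path is accurate except with probability $\varphi=(R\Lambda)^{-6n}$.
\end{lemma}
\begin{proof}
Fix $t$ and a sign, and work backward from $\tilde\zeta_t=\tilde h_t=1$. Suppose positive estimates $\tilde\zeta_v$ are available for $s<v\le t$. Define the functions
\[
\tilde h_v=\Psi(Q_{v+1}\tilde h_{v+1},\tilde\zeta_v)\quad(v<t),\qquad c_v=b\tilde h_v/\tilde\zeta_v.
\]
Then $c_t=b$ and, with $m_v=\tilde\zeta_{v+1}/\tilde\zeta_v$,
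\[
c_v=ab+(1-ab)\,\frac{m_vQ_{v+1}c_{v+1}}{1+m_vQ_{v+1}c_{v+1}}.
\]
So $c_v(y)$ is the success probability in the following experiment. A particle at level $t$ succeeds with probability $b$. A particle at $y$ at level $v<t$ succeeds immediately with probability $ab$. Failing that, it has a geometric number of children, on $\{0,1,\dots\}$ with mean $m_v$. Each child is drawn from $M_{v+1}(y,\cdot)$ and retained with probability $G_{v+1}$. The particle succeeds if some retained child does.

Generate children one at a time, depth first, and stop at the first success. Each call produces an immediate success with probability at least $ab/R$. The number of calls is therefore dominated by a geometric variable with mean $RA\Lambda$, whatever the values of the $m_v$.

Running this experiment from one child of $x_s$ gives a coin with bias $Q_{s+1}c_{s+1}(x_s)\ge1/(RA\Lambda)$. By Chernoff's bound, polynomially many flips estimate the bias within $e^{\pm1/(nA)}$, except with probability $\varphi/(4n^2)$. Multiply the estimate by $\tilde\zeta_{s+1}/b$ to obtain $\tilde\zeta_s$.

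By monotonicity and homogeneity, logarithmic errors only add. So both $\tilde\zeta_s$ and $\tilde h_s$ have logarithmic error at most $(t-s)/(nA)$. There are at most $2n^2$ estimates. The geometric tail allows a polynomial cap on the total work, exceeded with probability at most $\varphi/2$. If the cap is exceeded or an estimate is zero, set all estimates to $1$.
\end{proof}

Let $\PP^x$ denote the particle system \emph{frozen on $x$}. At each stage $k$, one particle is placed at $x_k$ with mass $\hZ_{k-1}G_k(x_{k-1},x_k)/N$. The other $N-1$ particles are generated as usual, and may select the previous frozen particle as a parent. We call the standard system \emph{free}.

\begin{lemma}[\citealp{ADH}]\label{lem:spine}
The output $X$ of the free system on $[s,t]$ satisfies, for $F\ge0$,
\[
\E F(X,\hZ_t)=\int\E^x\big[F(x,\hZ_t)/\hZ_t\big]\prod_{k=s+1}^tQ_k(x_{k-1},dx_k).
\]
\end{lemma}
\begin{proof}
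Fix the particle indices along the output lineage. Its selection probabilities multiply to
\[
\prod_k\frac{\hZ_{k-1}G_k}{N\hZ_k}=\frac{\prod_kG_k}{N^{t-s}\hZ_t}.
\]
Its moves contribute $\prod_kM_k$, and the remaining factors form the law $\PP^x$. Sum over the $N^{t-s}$ index sequences.
\end{proof}

The next lemma shows that a small gap along one path controls the whole population.

\begin{lemma}\label{lem:cert}
Suppose $J_{s,t}(x)\le2B$. For the system on $[s,t]$ started at $x_s$, either free or frozen on $x$, there is an event $\mathcal E$ such that
\[
\PP(\mathcal E^c)\le B^{-4},\qquad\E[\hZ_t1_{\mathcal E}]\le(1+1/B)\,\zeta^+_{s,t},\qquad\hZ_t\ge\zeta^-_{s,t}/2\ \text{ on }\mathcal E.
\]
\end{lemma}
\begin{proof}
Relabel time so that $s=0$. Put $K=B^2$, so that $N=K^{16}$, and let $y_u=\zeta^+_{0,u}$. Lemma \ref{lem:rec} gives $J_{0,v}\le2A^2B$ for $v\le t$. For $u<v\le t$ it also gives $y_u\zeta^+_{u,v}\ge\zeta^-_{0,v}/A$ and $\zeta^+_{u+1,v}\le RA\zeta^+_{u,v}$. Therefore
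\begin{equation}\label{eq:y}
\zeta^-_{0,v}\ge2y_v/K,\qquad y_v/K\le y_u\zeta^+_{u,v}\le Ay_v,\qquad y_u\zeta^+_{u+1,v}\le A^3y_v.
\end{equation}
Call time $u$ \emph{regular} if $\zeta^-_{0,u}/2\le\hZ_u\le K^3y_u$. Time $0$ is regular, and $\hZ_u\ge y_u/K$ at regular times. In the free system, the conditional mean of $\Gamma_{u+1}(h)$ is $\Gamma_u(Q_{u+1}h)$. Freezing replaces one of its $N$ nonnegative summands. Fix $1\le v\le t$.

\emph{Upper bound.} Let $U_0=y_v$ and $U_u=\Gamma_u(h^+_{u,v})$ for $u\ge1$, so that $U_v=\hZ_v$. Let $\sigma_v$ be the first time $u$ that is irregular, or has $U_u>K^3y_v$, or equals $v$.

Suppose $1\le u<\sigma_v$. Each particle has mass at least $\hZ_{u-1}/(RN)\ge\hZ_u/(RN)$. So at the position of each particle, \eqref{eq:y} gives
\[
h^+_{u,v}\le\frac{RNK^3y_v}{\hZ_u}\le RNK^5\zeta^+_{u,v}\le\frac{\Lambda\zeta^+_{u,v}}{2N}.
\]
At these positions, \eqref{eq:psi} implies $Q_{u+1}h^+_{u+1,v}\le(1+1/N)h^+_{u,v}$. For $u=0$ we have $\Gamma_0(Q_1h^+_{1,v})=U_0$ by definition.

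Since $h^+_{u+1,v}(x_{u+1})\le2\zeta^+_{u+1,v}$, a frozen particle adds at most $K^4y_v/N$ to $U_{u+1}$. Thus the drift of $U$ before $\sigma_v$ is at most $2K^4y_v/N$ per step. Hence
\begin{equation}\label{eq:U}
\E U_{\sigma_v}\le(1+1/B)y_v,\qquad\PP(U_{\sigma_v}>K^3y_v)\le2K^{-3}.
\end{equation}

\emph{Lower bound.} Let $W_0=\zeta^-_{0,v}$ and $W_u=\Gamma_u(h^-_{u,v})$ for $u\ge1$. Suppose $u<v$ is regular. Since $h^-_{u+1,v}\le A\zeta^-_{u+1,v}$, the $N$ conditionally independent summands of $W_{u+1}$ lie in $[0,K^4y_v/N]$. Also, \eqref{eq:psi} gives
\[
\Gamma_u(Q_{u+1}h^-_{u+1,v})\ge W_u-\hZ_u\zeta^-_{u,v}/\Lambda\ge W_u-K^4y_v/N.
\]
So in either system the drift of $W$ is at least $-2K^4y_v/N$, and its conditional variance is at most $K^8y_v^2/N$.

Stop $W$ at the first irregular time. Its total negative drift is at most $y_v/(2K)$. By \eqref{eq:y}, losing half of $W_0$ then requires a martingale deviation of at least $y_v/(2K)$. Chebyshev's inequality gives
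\begin{equation}\label{eq:W}
\PP\big(\text{all }u<v\text{ are regular and }\hZ_v<\zeta^-_{0,v}/2\big)\le4nK^{10}/N\le K^{-3}.
\end{equation}

Let $\mathcal E$ exclude the events in \eqref{eq:U} and \eqref{eq:W} for all $v$. Then $\PP(\mathcal E^c)\le3nK^{-3}\le B^{-4}$. On $\mathcal E$, induction on $v$ shows that $\sigma_v=v$ and that $v$ is regular. The remaining claims follow from the regularity of $t$ and from \eqref{eq:U} with $v=t$.
\end{proof}

\begin{lemma}\label{lem:part}
Let $0=t_0<\dots<t_m=n$ satisfy $J_{t_{j-1},t_{j+1}}(x)\ge B/2$ for $1\le j<m$. Then, with the product taken over the blocks,
\[
J^{-\eta/2}\prod_I\zeta^+_I\le A^{-4(m-1)}\zeta^+.
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:rec}(c) gives $\prod_I\zeta_I^+\le A^{m-1}\zeta^+$. Group the blocks in consecutive pairs, with possibly one left over. The same lemma gives
\[
J\ge\big(B/(2A^2)\big)^{\lfloor m/2\rfloor}\ge B^{(m-1)/4}.
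\]
Finally, $B^{\eta/8}\ge A^5$.
\end{proof}

\begin{lemma}\label{lem:trial}
For every model, the subprobability law of a path that a trial accepts with an accurate audit is $\approx q/(3A)$. The corresponding law with an inaccurate audit is at most $\Lambda^{-2}q/(3A)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:spine} on each block. The density of the accepted path with respect to $\gamma$ is
\[
\sum_{\mathcal P}\omega(\mathcal P)\,\E^x\Big[1_{\rm accept}\Big/\prod_{I\in\mathcal P}\hZ_I\Big].
\]
Here the frozen blocks and the audit are independent, and the law of the audit does not depend on $\mathcal P$.

Condition on an accurate audit. Only its greedy partition contributes. The blocks of that partition have $J_I\le2B$, and their maximality gives the hypothesis of Lemma \ref{lem:part}. If step 3 is passed, the fraction in step 4 is therefore at most
\[
\frac{e^{O(n/A)}\,A^m\,A^{-4(m-1)}\,e\,n^{m-1}}{3A}\le1.
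\]
So the factors $\omega(\mathcal P)$ and $\hZ_I$ cancel, and the conditional density is
\[
\frac{\tilde J^{-\eta}}{3A\tilde\zeta^+}\prod_I\PP^x(\hZ_I\le A\tilde\zeta^+_I).
\]
By Lemma \ref{lem:cert} and Markov's inequality, each probability is at least $1-3/A$. This proves the first claim.

Since $\prod_I\hZ_I\ge R^{-n}$, inaccurate audits contribute at most $\varphi R^n$ to the density. Lemma \ref{lem:rec}(b) gives $dq/d\gamma\ge(R\Lambda)^{-3n}$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mathcal G=\{J\le2B\}$ and, if this set is nonempty, let $\zeta_*=\inf_{\mathcal G}\zeta^+$.
\begin{itemize}
\item[(a)] $z\le2$, and $q(J>t)\le2t^{-\eta/2}$ for $t>0$.
\item[(b)] $\zeta^+\le4J\zeta_*$ on $\mathcal G$, and $\gamma(\mathcal G)\le2\zeta_*$.
\item[(c)] If $z\ge z_1$, then $Y(B/2)\ge z\zeta_*/2$, and $Y(2B)-Y(t)\le2t^{-\eta}\zeta_*$ for $0<t\le2B$. In particular, $Y(B/2)\approx Y(2B)$.
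\end{itemize}
\end{lemma}
\begin{proof}
(a) If $J_I(x)\le2B$, then Lemma \ref{lem:cert} and the Cauchy--Schwarz inequality give
\[
\E^x[1/\hZ_I]\ge\frac{\PP^x(\mathcal E)^2}{\E^x[\hZ_I1_{\mathcal E}]}\ge\frac1{(1+2/B)\zeta^+_I}.
\]
For every partition, $\int\prod_I\E^x[1/\hZ_I]\,\gamma(dx)=1$ by Lemma \ref{lem:spine}. Sort the paths by their greedy partitions, computed with exact gaps, and apply Lemma \ref{lem:part}:
\[
\int J^{\eta/2}\,dq\le\sum_{m\ge1}n^{m-1}(1+2/B)^mA^{-4(m-1)}\le2.
\]
Both claims follow, since $J\ge1$.

(b) Let $x,x'\in\mathcal G$, and consider the free system on $[0,n]$. By Lemma \ref{lem:cert} and Markov's inequality, the event $\zeta^-(x)/2\le\hZ_n\le2\zeta^+(x')$ has positive probability. Hence $\zeta^-(x)\le4\zeta_*$, which is the first claim.

It follows that $4\zeta^+(x)\le32B\zeta_*$. So $\PP^x(\hZ_n\le32B\zeta_*)\ge2/3$ for $x\in\mathcal G$. Apply Lemma \ref{lem:spine}, and then Lemma \ref{lem:cert} to the free system with the path $x'$:
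\[
\tfrac23\gamma(\mathcal G)\le\E\big[\hZ_n1_{\{\hZ_n\le32B\zeta_*\}}\big]\le(1+1/B)\zeta^+(x')+32B^{-3}\zeta_*.
\]
Take the infimum over $x'$.

(c) By (a), $q(J>B/2)\le z_1/2$. This gives the first bound, and (b) gives the second. Thus $Y(2B)/Y(B/2)\le1+8B^{-\eta}/z_1$.
\end{proof}

\begin{lemma}\label{lem:norm}
We have $|p|=S+O(R^{-3})$. Moreover, if $z\ge R^{-4/\eta}$, then $p\ge SJ^{-\eta}\gamma/Y$ on $\{J\le R^{7/\eta^2}\}$.
\end{lemma}
\begin{proof}
Use $w\le\theta+S\zeta^+/Y$ on $\{J\le B\}$ and $w\le2\Omega_0$ elsewhere. (If $Y=0$, the first set is null.) Lemma \ref{lem:mass}(a) gives
\[
|p|\le2\theta+S+4\Omega_0B^{-\eta/2}=S+O(R^{-3}).
\]
If $z<R^{-4/\eta}$, then $S\le R^{-3}$ and nothing more is needed.

Otherwise put $t=R^{7/\eta^2}$. On $\{J\le t\}$, Lemma \ref{lem:mass} gives
\[
S\zeta^+/Y\le8t/z\le8R^{11/\eta^2}\le\Omega.
\]
So $w\ge S\zeta^+/Y$ there, which is the second claim. Integrating it gives
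\[
|p|\ge SY(t)/Y\ge S-4t^{-\eta}/z\ge S-4R^{-3}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:law}
For every model, $\mu_Q\approx p+(1-S)\delta_\perp$.
\end{proposition}
\begin{proof}
Call the calibration \emph{good} if $1-\tilde S\approx1-S$, and $\tilde w(x)\approx w(x)$ for every $x$ and every accurate audit of $x$. We first show that it is good with probability $1-O(1/B)$.

All calibration audits are accurate except with probability $B^4\varphi$, so we may set the summands from inaccurate audits to zero. Suppose $z\ge z_1$. By Lemmas \ref{lem:trial} and \ref{lem:mass}(c), the summands defining $\tilde z$ and $\tilde Y$ have means $\approx z$ and $\approx Y$. They are bounded by $3A$ and $48AB\zeta_*$, hence by $B^2$ times their means. By Chebyshev's inequality, $\tilde z\approx z$ and $\tilde Y\approx Y$ except with probability $O(R^6/B^2)$. If instead $z<z_1$, Chebyshev's inequality gives $\tilde z\le Rz_1$ except with probability $1/B$, and \eqref{eq:small} applies.

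Fix a calibration and ignore, for now, the limit on the number of rounds. The output law is then proportional to
\[
(1-\tilde S)\delta_\perp+3A\,\E\big[\tilde w(X)\,1_{\rm accept}\,\delta_X\big],
\]
where the expectation is over one trial. For a good calibration, this measure is $\approx(1-S)\delta_\perp+p$ by Lemma \ref{lem:trial}. Inaccurate audits contribute a relative error of at most $2\Omega_0\Lambda^{-2}/\theta$. By Lemma \ref{lem:norm}, the total mass is $\approx1$.

For every calibration, $1-\tilde S\ge1/(3R)$ and $\tilde w\le2\Omega_0$. Likewise $1-S\ge1/(3R)$ and $w\ge\theta$. So the conditional output law is always at most $O(R^4\Omega_0)$ times the ideal output. Bad calibrations therefore cause a relative error $O(R^4\Omega_0/B)=O(R^{-3})$.

Finally, given the calibration, the number of rounds is independent of the returned value. It exceeds $B$ with probability at most $(1+\kappa)^{-B}\le e^{-\sqrt B}$. Moving this fraction of the mass to $\perp$ changes the law by a relative error $O(Re^{-\sqrt B})$.
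\end{proof}

\subsubsection{Proof of the utility analysis}\label{pf:util}
\begin{proof}[Proof of Theorem \ref{thm:util}]
The second inequality follows from Markov's inequality, since $\pi_k(r_k)=1+\chi^2(\pi_k\|\rho_k)$ and $r_0=r_n=1$. For the first, we may assume $\beta=\beta_R\le1/2$.

Let $\mathcal X=\{\max_kr_k(x_k)\le R\}$. Define $H_n=1$ and $H_u=1_{\{r_u\le R\}}Q_{u+1}H_{u+1}$. Then $H_0(x_0)=(1-\beta)Z_n$. The time-$u$ marginal of $\pi$ restricted to $\mathcal X$ has $\rho_u$-density at most $Z_uH_u/Z_n$, which is at most $R$.

Let $\mathcal X'$ consist of the paths in $\mathcal X$ that satisfy, for all $u<v$,
\[
Z_uH_u(x_u)/Z_n\ge R^{-2},\qquad Q_{u,v}1(x_u)\le R^4Z_v/Z_u.
\]
The first condition removes $\pi$-mass at most $R^{-2}$ for each $u$. Since $\rho_u(Q_{u,v}1)=Z_v/Z_u$, the second removes at most $R^{-3}$ for each pair. Thus $\pi(\mathcal X')\ge1-\beta-2/R$. Fix $x\in\mathcal X'$.

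Put $e_u=Z_u\zeta^+_{u,n}/Z_n$. Iterating the bound $\Psi^+(f,\zeta)\le f+\zeta/A$ gives
\[
e_u\le r_u(x_u)+\frac{R^4}A\sum_{u<v<n}e_v.
\]
Backward induction yields $e_u\le2R$ for all $u$, and then $e_0\le1+2R^{-4}$. That is, $\zeta^+\le(1+2R^{-4})Z_n$.

Next, $H_u\le R^3H_u(x_u)$ everywhere. Suppose $h^-_{u+1,n}\ge\lambda H_{u+1}$ for some $\lambda>0$. Then monotonicity and \eqref{eq:psi} give
\[
h^-_{u,n}\ge\lambda\,\Psi^-\big(H_u,H_u(x_u)\big)\ge\frac{\lambda H_u}{1+R^3/A}.
\]
By induction, $\zeta^-\ge(1-R^{-6})(1-\beta)Z_n$. So $J\le(1+O(R^{-4}))/(1-\beta)\le3$ on $\mathcal X'$.

It follows that $z\ge q(\mathcal X')\ge1/20$, and so $S=1-O(1/R)$. Also $Y\le Z_n$. Lemma \ref{lem:norm} and Proposition \ref{prop:law} now give $\mu_Q\ge(1-\beta-O(1/R))\,\pi$ on $\mathcal X'$. Therefore
\[
\TV(\mu_Q,\pi)\le1-\big(1-\beta-O(1/R)\big)^2\le2\beta+O(1/R).\qedhere
\]
\end{proof}

\end{document}
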